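# Quantile Gradients under Dependent Censoring: Identification and Minimax Rates for Rough Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan–Meier weighting in nonparametric quantile regression relies on conditionally independent censoring, and on regularity of the model below the quantile of interest. We ask whether either is needed to estimate the gradient of the quantile surface through a given point, the quantity used in composite quantile dimension reduction. We impose conditions on a band of levels only. On that band, the quantile surfaces are Hölder of order $s$, and the conditional density is *rough*: its oscillation on every interval $I$ is comparable to $|I|^\gamma$, where $0<\gamma<\min(1,s-1)$. The probability of being uncensored is bounded below, Hölder in the covariates, and Hölder of order $\beta\le1$ in the response. We prove that the gradient is identified in this class if and only if $\beta>\gamma$. We find its minimax rate up to logarithms, with and without conditional independence, and so determine when independence improves the exponent. If roughness is dropped, no estimator is uniformly consistent, even under independence.

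*Key words and phrases.* Dependent censoring; dimension reduction; identification; local polynomial smoothing; minimax rate; quantile regression.

# 1 Introduction

Consider a response $T$ and a covariate $X\in\mathcal D=[0,1]^p$. The data are $n$ independent copies of $(Y,X,d)$, where $Y=\min(T,C)$, $d=I(T\le C)$ and $C$ is a censoring time. Write $F(t|x)$, $f(t|x)$ and $Q_\tau(x)$ for the conditional distribution function, density and quantile of $T$.

Kong and Xia (2017) estimate $Q_\tau$ and its derivatives by local polynomials with redistribution-of-mass weights, following the inverse probability approach of Kong, Linton and Xia (2013). They take $T$ and $C$ to be independent given $X$. They state their conditions on the two distributions for a band of levels $[\tau^*,1-\tau^*]$, and ask only for Hölder continuity of $f$. Their main application is the matrix of Kong and Xia (2014),
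$$
\int_0^1E\{\nabla Q_\tau(X)\nabla Q_\tau(X)^\top\}\,d\tau=E\{V(T,X)V(T,X)^\top\},
$$
where
$$
V(t,x)=\nabla Q_\tau(x)\big|_{\tau=F(t|x)}.
$$
Thus $V(t,x)$ is the gradient of whichever quantile surface passes through $(t,x)$. It is the local average structural derivative of Hoderlein and Mammen (2007).

The Kaplan–Meier weights account for the probability mass below a surface, and so determine its level. Dimension reduction needs only the direction of the surface. This suggests a question. *Can $V$ be estimated from conditions on the band alone, and does it require independent censoring at all?*

For smooth densities the band is not enough. The Hölder condition, however, also admits densities that are irregular everywhere, and for these the answer changes. A quantile surface that crossed an irregularity of $f$ would be bent by it. If the surfaces are smooth, the finest irregularities must therefore run along them. The uncensored responses have conditional subdensity $\Pi f$, where
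$$
\Pi(t,x)=P(d=1\mid T=t,X=x).
$$
A factor $\Pi$ that is smoother than $f$ can neither erase nor imitate these irregularities.

We make this precise when $f$ is rough of exact order $\gamma$, the surfaces have smoothness $s>1+\gamma$, and $\Pi$ has smoothness $\beta\le1$ in $t$. The full conditions are in Section 3.

- The field $V$ is identified if and only if $\beta>\gamma$. No copula, instrument or exclusion restriction is used.
- For $\beta>\gamma$, the minimax rate is $n^{-(s-1)/(p+s+s\varrho)}$ up to logarithms, where
$$
\varrho=\frac{3\vartheta-\min(\vartheta,\kappa)}2,\qquad \vartheta=\frac{\gamma(4s+p-3)}{3(s-1-\gamma)},\qquad \kappa=\frac{\beta}{1+\beta}.\tag{1}
$$
- Under conditional independence with Lipschitz $\Pi$, the minimax rate is given by the same formula with $\kappa=1$.

Dependent censoring is not identifiable in general (Tsiatis, 1975). Available remedies include structural restrictions on covariate effects (Heckman and Honoré, 1989), a known copula (Zheng and Klein, 1995) and parametric families (D'Haen, Van Keilegom and Verhasselt, 2024). Fan and Liu (2018) give bounds instead. We know of no earlier use of a difference in smoothness between $f$ and $\Pi$ for this purpose.

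For complete data and Lipschitz densities, Guerre and Sabbah (2012) obtain the rate of Stone (1982), which corresponds to $\varrho=1$. Irregular errors are known to allow faster rates when the irregularity sits at an endpoint (Hall and Van Keilegom, 2009; Meister and Reiß, 2013) or the error law is approximately known (Baraud, Birgé and Sart, 2017). Here the irregularities are unknown and change with $x$.

Several of our tools have precedents. Reading a deformation from a texture is the idea behind Adelson and Bergen (1985), Clerc and Mallat (2003) and Anderes and Chatterjee (2009). Equation (4) below adapts the estimating equation of Peng and Huang (2008). The lower bounds use the mixture method of Ingster (1987) and, in one case, rapidly varying nuisance functions in the manner of Robins and Ritov (1997).

Section 2 constructs the estimator, Section 3 lists the assumptions, and Section 4 states the results. Section 5 treats dimension reduction. Proofs are in the Appendix.

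# 2 The estimation method

Let $k=\lceil s\rceil-1$ and $\lambda=\min(\vartheta,\kappa)$, with $\kappa=1$ if conditional independence is assumed. Set
$$
h=(\log^2n/n)^{1/(p+s+s\varrho)},\quad a=h^{s-1},\quad \zeta=h^{s\gamma/(s-1-\gamma)},\quad \ell=\zeta h,\quad w=\zeta h^s,
$$
and let $J=\lceil h^{-s\lambda}/\log n\rceil$ and $b=Jh^s$. Then $J\to\infty$, $b\to0$, and
$$
w=a\ell,\qquad w^{1+\gamma}=\ell^s,\qquad w^\gamma=\zeta^{s-1},\qquad h^p\ell^pw^{1+4\gamma}=h^{2p+s+3s\vartheta}.\tag{2}
$$
Irregularities of width $w$ persist over a distance $\ell$ in $x$, so they reveal slopes to accuracy $a$. We pool them over a layer of width $h$ and thickness $b$.

Fix $(t_0,x_0)$ and a cube $\mathcal K\subset\mathcal D$ of side $h$ containing $x_0$. Let $\mathcal N$ be the finite set of polynomials
$$
t_0+\sum_{|\mathbf r|\le k}c_{\mathbf r}\{(x-x_0)/h\}^{\mathbf r},\qquad c_{\mathbf r}\in h^s\mathbb Z,\quad |c_{\mathbf r}|\le(h+b)^{1/2}.
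$$
The constants $K_1,K_2,K_3$ and $\eta\le1$ below are chosen in the proofs.

**Step 1.** Divide $\mathcal K$ into $(k+1)^p$ congruent cubes $\mathcal K'$. With $n_1=\lfloor n/2\rfloor$, put
$$
\begin{aligned}
\hat N_1(P,P')&=\frac1{n_1h^p}\sum_{i\le n_1}d_iI\{X_i\in\mathcal K',\ P(X_i)<Y_i\le P'(X_i)\},\\
\hat N_2(P)&=\frac1{n_1h^p}\sum_{i\le n_1}I\{X_i\in\mathcal K',\ Y_i>P(X_i)\}.
\end{aligned}
$$
A *ladder* is a sequence $P_0,\dots,P_J\in\mathcal N$ such that $P_0(x_0)=t_0$, $h^s\le P_{j+1}-P_j\le K_2h^s$ on $\mathcal K$, and, for every $j$ and $\mathcal K'$,
$$
\big|\hat N_1(P_0,P_j)-(j/J)\hat N_1(P_0,P_J)\big|\le K_3h^s.\tag{3}
$$
Under conditional independence, (3) is replaced by
$$
\Big|\hat N_1(P_0,P_j)-K_1h^s\sum_{l<j}\hat N_2(P_l)\Big|\le K_3h^s.\tag{4}
$$
For each pair of ends $(P_0,P_J)$ that admits a ladder, retain one.

**Step 2.** Divide $\mathcal K$ into congruent cubes $B$ with side in $[\eta\ell/2,\eta\ell]$. Split the remaining data into $L=\lceil\log n\rceil$ pairs of blocks, each block of size $n_2=\lfloor n/(4L)\rfloor$. With $\psi=I_{(0,1]}-I_{(-1,0]}$, compute from a block
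$$
Z(S,B)=\frac1{n_2|B|w^{1+\gamma}}\sum_id_iI(X_i\in B)\,\psi\Big(\frac{Y_i-S(X_i)}w\Big).
$$
For each pair of blocks, multiply the two values of $Z(P_j+y,B)$ and average over $B$, $0\le j<J$ and $y\in[0,h^s]$. The *energy* of the ladder is the median of these $L$ averages.

**Step 3.** Choose a retained ladder of largest energy and set $\hat V(t_0,x_0)=\nabla P_0(x_0)$. If there is no ladder, set it to zero. Do this on a grid of mesh $h^s$ in $[-M-1,M+1]\times\mathcal D$, with $M$ as in Section 3. Elsewhere use the nearest grid point.

With (3), the estimator uses only uncensored observations, and it gives them equal weight.

# 3 Notations and assumptions

Let $\mathcal C^s_M$ consist of the functions on $\mathcal D$ whose derivatives up to order $k$ are bounded by $M$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $M$. Fix $0<\tau^*<\tau'<1/2$. Define the band
$$
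\Omega=\{(t,x):Q_{\tau^*}(x)\le t\le Q_{1-\tau^*}(x)\},
$$
with sections $\Omega_x$, and define the inner band $\Omega'$ in the same way from $\tau'$. Write $\operatorname{osc}_Ig=\sup_Ig-\inf_Ig$. Throughout, $0<\gamma<1$, $s>1+\gamma$ and $0<\beta\le1$.

[A1] The density $f_X$ of $X$ lies in $[1/M,M]$ and is $\gamma$-Hölder with constant $M$.

[A2] $Q_\tau\in\mathcal C^s_M$ for $\tau\in[\tau^*,1-\tau^*]$.

[A3] For every $x$, $F(\cdot|x)$ is continuous. On $\Omega_x$ it has a derivative $f(\cdot|x)\in[1/M,M]$, and $\operatorname{osc}_If(\cdot|x)\le M|I|^\gamma$ for all intervals $I\subset\Omega_x$.

[A4] $\operatorname{osc}_If(\cdot|x)\ge M^{-1}|I|^\gamma$ for every $x$ and all intervals $I\subset\Omega_x$.

[A5] On $\Omega$, $\Pi\ge1/M$ and $|\Pi(t,x)-\Pi(t',x')|\le M(|t-t'|^\beta+\|x-x'\|^\gamma)$.

[A6] $T$ and $C$ are independent given $X$.

Let $\mathcal M_\beta$ be the class defined by [A1]–[A5], with $\kappa=\beta/(1+\beta)$. Let $\mathcal M_{\rm ind}$ be the class defined by [A1]–[A6] and $\beta=1$, with $\kappa=1$. Neither class imposes smoothness outside $\Omega$.

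The substantive condition is [A4], which excludes all the familiar smooth error laws. It resembles the self-similarity condition of Giné and Nickl (2010). It holds for $T=m(X)+\sigma(X)\varepsilon$, with $m$ and $\sigma>0$ smooth, if the density of $\varepsilon$ on its central range is a positive Lipschitz function plus a small nonzero multiple of $\sum_j2^{-j\gamma}\cos(2^jt)$.

Condition [A5] allows strong dependence. If $(T,C)$ has conditional copula $\mathsf C$ and $C$ has conditional distribution function $G$, then $\Pi=1-\partial_1\mathsf C(F,G)$. So [A5] holds with $\beta=1$ when $G$ and $\partial_1\mathsf C$ are Lipschitz on the relevant range and $\Pi$ is bounded below.

# 4 Identification and convergence rates

We first record what cannot be done. In Theorems 1 and 3, $M$ is at least a constant depending on $p,s,\gamma,\tau^*$, and $z_*=(1/2,x_*)$, where $x_*$ is the centre of $\mathcal D$. Suprema in these theorems are over models with $z_*\in\Omega'$.

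**Theorem 1.**

*(i) If $\beta\le\gamma$, two members of $\mathcal M_\beta$ give the same law of $(Y,X,d)$ but different values of $V$ at a point of both inner bands.*

*(ii) If [A4] is dropped, the same is true for every $\beta$.*

*(iii) If [A4] is dropped from $\mathcal M_{\rm ind}$, then for some $c>0$,*
$$
\liminf_n\ \inf_{\tilde V}\ \sup P\{\|\tilde V-V(z_*)\|\ge c\}\ge1/2 .
$$

In the remaining results, $\mathcal M$ is either $\mathcal M_\beta$ with $\beta>\gamma$, or $\mathcal M_{\rm ind}$, and $\varrho$ is given by (1) with the corresponding $\kappa$.

**Theorem 2.** *There are tuning constants and a constant $K$, depending only on $p,s,\gamma,\beta,M,\tau^*,\tau'$, such that*
$$
\sup_{\mathcal M}P\Big\{\sup_{\Omega'}\|\hat V-V\|>K\Big(\frac{\log^2n}n\Big)^{\frac{s-1}{p+s+s\varrho}}\Big\}=O(n^{-1}).
$$
*In particular, two members of $\mathcal M$ with the same observable law have the same $V$ on the intersection of their inner bands.*

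**Theorem 3.** *For some $c>0$ and all large $n$,*
$$
\inf_{\tilde V}\ \sup_{\mathcal M}P\Big\{\|\tilde V-V(z_*)\|\ge c\,n^{-\frac{s-1}{p+s+s\varrho}}\Big\}\ge\frac14 .
$$
*If $\vartheta<\kappa$, this remains true when the supremum is restricted to models without censoring.*

Comparing the values of $\varrho$ gives the following.

**Corollary 1.** *Let $\gamma<\beta\le1$. The minimax exponent over $\mathcal M_{\rm ind}$ exceeds that over $\mathcal M_\beta$ if and only if $\vartheta>\beta/(1+\beta)$. If $\vartheta<\beta/(1+\beta)$, both equal the exponent for uncensored data under [A1]–[A4].*

Table 1. Minimax exponents for $p=2$ and $s=4$. The classical exponent is $3/10$.

| $\gamma$ | $\vartheta$ | $\mathcal M_{\rm ind}$ | $\mathcal M_1$ |
|---|---|---|---|
| 1/4 | 5/11 | 33/86 | 33/86 |
| 1/2 | 1 | 3/10 | 3/11 |
| 3/4 | 5/3 | 3/14 | 1/5 |

**Remark 1.** Theorem 1(iii) shows that guarantees for Kaplan–Meier based estimators of $V$ need conditions below the band if they are to be uniform over models. With [A4] instead of such conditions, the exponent over $\mathcal M_{\rm ind}$ equals the classical one only at $\gamma=3(s-1)/(4s+p)$. It is larger below that value and smaller above it.

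**Remark 2.** The exponent reflects two limits on the usable layer. Sampling error restricts its thickness to $b\lesssim nh^{p+2s}$. Dependent censoring adds the restriction $b^{1+\beta}\lesssim h^s$. Within the layer, a quadratic statistic detects the irregularities once $n^2bh^p\ell^pw^{1+4\gamma}\gtrsim1$.

**Remark 3.** We do not determine the logarithmic factor, adapt to unknown smoothness, or treat $\beta>1$. The estimator is designed to attain the rate and has not been examined numerically.

# 5 Applications to dimension reduction

Suppose that $F(t|x)$ depends on $x$ only through its projection on a subspace $\mathcal S_0$ of dimension $q$. Since $V=-\nabla_xF/f$, the field $V$ takes values in $\mathcal S_0$. For a given region $\mathcal R\subset\Omega'$, put
$$
\Sigma_{\mathcal R}=\int_{\mathcal R}VV^\top dt\,dx,\qquad \hat\Sigma_{\mathcal R}=\int_{\mathcal R}\hat V\hat V^\top dt\,dx .
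$$

**Corollary 2.** *Under the conditions of Theorem 2, the following hold with probability $1-O(n^{-1})$.*

*(i) If $\Sigma_{\mathcal R}$ has rank $q$, the projections on $\mathcal S_0$ and on the leading $q$-dimensional eigenspace of $\hat\Sigma_{\mathcal R}$ differ by $O(a)$.*

*(ii) If $\tau=F(t_0|x_0)\in(\tau',1-\tau')$, then $Q_\tau$ can be estimated from $(t_0,x_0)$ and $\hat V$ with error $O(a)$, uniformly on $\mathcal D$.*

Part (ii) recovers the whole surface through a given point, but not its level $\tau$. The rate in both parts is faster than $n^{-1/2}$ when $s(1-\varrho)>p+2$. We claim no optimality for these two derived problems.

# Appendix: Proofs

The symbols $\lesssim$, $O$ and $o$ are uniform over the class and over any fixed band strictly inside $\Omega$. Implied constants do not depend on $\eta$ unless stated.

## A.1 Geometry of the quantile surfaces

Markov's inequality gives $\sup\|\nabla P\|\lesssim r^{-1}\sup|P|$ for polynomials of degree at most $k$ on a cube of side $r$. Apply it to a Taylor polynomial of $g\in\mathcal C^s_{4M}$, with $r=\min(1,\|g\|_\infty^{1/s})$. This gives
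$$
\|\nabla g\|_\infty\lesssim\|g\|_\infty^{1-1/s}.\tag{A.1}
$$
Taking $g=Q_u-Q_{u'}$ and using [A2] and [A3], we get
$$
\|V(t,x)-V(t',x')\|\lesssim(|t-t'|+\|x-x'\|)^{1-1/s}.\tag{A.2}
$$

The derivative $\partial_uQ_u(x)=1/f(Q_u(x)|x)$ is $\gamma$-Hölder in $u$. Its difference quotient with step $r$ approximates it within $O(r^\gamma)$ and is $O(1/r)$-Lipschitz in $x$. Hence $f$ is jointly continuous, with a modulus common to the class. It follows that $F$ is continuously differentiable and $\nabla_xF=-fV$.

Define
$$
A(t,x)=w^{-1-\gamma}\{F(t+w|x)-2F(t|x)+F(t-w|x)\}.
$$

**Lemma 1.** *There are constants $c_0,L_0>0$ such that:*

*(a) $|A|\lesssim1$ and $|\partial_tA|\lesssim1/w$;*

*(b) $|\int_IA(t,x)\,dt|\lesssim w^{1-\gamma}|I|^\gamma$ for every interval $I$;*

*(c) $|I|^{-1}\int_IA(t,x)^2dt\ge c_0$ if $|I|\ge L_0w$;*

*(d) $|A(Q_u(x),x)-A(Q_u(x'),x')|\lesssim\|x-x'\|/\ell+o(1)$ if $\|x-x'\|\le\sqrt p\,\ell$.*

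*Proof.* Part (a) follows from [A3]. Let $f_w(t)=w^{-2}\int_{-w}^w(w-|z|)f(t+z|x)\,dz$. Then $A=w^{1-\gamma}f_w'$ and $f_w$ is $\gamma$-Hölder, which gives (b).

Also $|f_w-f|\le Mw^\gamma$. If $|I|=L_0w$, then [A4] gives $\operatorname{osc}_If_w\ge(L_0^\gamma/M-2M)w^\gamma\ge w^\gamma$ for large $L_0$. So $\int_I|A|\ge w$, and the mean of $A^2$ on $I$ is at least $L_0^{-2}$. Subdividing longer intervals gives (c) with $c_0=L_0^{-2}/2$.

For (d), put $f_*=f(Q_u(x)|x)$, $v=wf_*$ and $D=Q_{u+v}-2Q_u+Q_{u-v}$. Then $\|D\|_\infty\lesssim w^{1+\gamma}=\ell^s$, so $\|\nabla D\|_\infty\lesssim\ell^{s-1}$ by (A.1).

Let $t=Q_u(x')$ and $w'=t-Q_{u-v}(x')$. Continuity of $f$ gives $w'=w\{1+o(1)\}$. We have $F(t-w'|x')=u-v$ and $F(t+w'+D(x')|x')=u+v$. So the second difference of $F(\cdot|x')$ at $t$ with step $w'$ equals $-f_*D(x')\{1+o(1)\}$. Changing the step to $w$ alters it by $O(w^\gamma|w-w'|)=o(\ell^s)$. Therefore
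$$
A(Q_u(x'),x')=-f_*D(x')/\ell^s+o(1).
$$
This also holds at $x'=x$, and the bound on $\nabla D$ gives (d). ∎

For a continuously differentiable function $S$, put
$$
\mathbf m_S(x)=\nabla S(x)-V(S(x),x),\qquad \bar A(S,B)=|B|^{-1}\int_BA(S(x),x)\,dx .
$$
The vector $\mathbf m_S$ measures the misalignment of $S$ with the quantile surfaces.

**Lemma 2.** *Let $B$ be a cube from Step 2, with centre $x_B$.*

*(a) If $\|\mathbf m_S\|\lesssim a$ on $B$, then $\bar A(S,B)=A(S(x_B),x_B)+O(\eta)+o(1)$.*

*(b) If one coordinate of $\mathbf m_S$ stays within $\varepsilon|\sigma|$ of a number $\sigma\ne0$ on $B$, with $\varepsilon\le1/2$, then*
$$
|\bar A(S,B)|\lesssim\eta+\varepsilon+\{a/(\eta|\sigma|)\}^{1-\gamma}+o(1).
$$

*Proof.* Transport $S$ to $x_B$ by setting $z(x)=Q_{F(S(x)|x)}(x_B)$. Then
$$
\nabla z(x)=\frac{f(S(x)|x)}{f(z(x)|x_B)}\,\mathbf m_S(x)=\{1+o(1)\}\mathbf m_S(x).
$$
By Lemma 1(d), $A(S(x),x)=A(z(x),x_B)+O(\eta)+o(1)$.

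In case (a), $|z(x)-S(x_B)|\lesssim a\eta\ell=\eta w$, and Lemma 1(a) applies.

In case (b), average along a line through $B$ in the given coordinate direction $i$. Inserting the factor $\partial_iz/\sigma$ changes the average of $A(z(x),x_B)$ by $O(\varepsilon)+o(1)$. The new integral is $\sigma^{-1}$ times the integral of $A(\cdot,x_B)$ over an interval of length $O(|\sigma|\eta\ell)$. By Lemma 1(b), the new average is $O[\{w/(|\sigma|\eta\ell)\}^{1-\gamma}]$. Now use $w=a\ell$ and average over lines. ∎

## A.2 Proof of Theorem 2

Consider a grid point $(t_0,x_0)$ within $O(h^s)$ of $\Omega'$. For functions on $\mathcal K$, let $\|\cdot\|_{\mathcal K}$ be the supremum norm.

Call $q_j=Q_{u_j}$, $0\le j\le J$, *reference surfaces* if $u_0=F(t_0|x_0)$ and

- in $\mathcal M_\beta$, $u_j=u_0+j\delta$ for some $0<\delta\lesssim h^s$;
- in $\mathcal M_{\rm ind}$, $1-u_j=(1-u_0)e^{-j\delta}$ with $\delta=K_1h^s$.

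Let $q_j^*$ be the Taylor polynomial of $q_j$ of degree $k$ at $x_0$, so that $\|q_j-q_j^*\|_{\mathcal K}\lesssim h^s$. Given a ladder, define
$$
R_\alpha=(1-\alpha)(P_0-q_0^*)+\alpha(P_J-q_J^*),\qquad \Lambda=h^{-s}\max(\|R_0\|_{\mathcal K},\|R_1\|_{\mathcal K}).
$$
Below, $o(\Lambda)$ means $\Lambda\cdot o(1)$.

**Lemma 3.** *For suitable $K_1,K_2,K_3$, the following hold at all these grid points with probability $1-O(n^{-1})$.*

*(a) Some ladder has $\Lambda\lesssim1$ for some reference surfaces.*

*(b) For any ladder and any reference surfaces, uniformly in $j$, $y\in[0,h^s]$ and $x\in\mathcal K$,*
$$
\|\mathbf m_{P_j+y}(x)-\nabla R_{j/J}(x)\|\lesssim a\{(1+\Lambda)^{1-1/s}+o(\Lambda)\}.\tag{A.3}
$$

*(c) Every ladder has reference surfaces for which $|R_1(x_0)|\lesssim h^s\{1+o(\Lambda)\}$.*

*Proof.* There are polynomially many grid points and pairs in $\mathcal N$. For sequences with the required spacing, the events counted by $\hat N_1$ have probability $O(bh^p)$. Since $\varrho\ge\lambda$, we have $nh^{p+2s}/b\gtrsim\log^3n$. By Bernstein's inequality, with probability $1-O(n^{-1})$, all the expressions inside the absolute values in (3) and (4) are within
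$$
O\big[\{b\log n/(nh^p)\}^{1/2}+\log n/(nh^p)\big]=o(h^s)
$$
of their expectations. We work on this event.

Put $e_j=P_j-q_j$ and $\bar e=\max_j\|e_j\|_{\mathcal K}$. Let $\tilde e_j=(1-j/J)e_0+(j/J)e_J$ in case (3), and $\tilde e_j=e_0$ in case (4). Let $\varphi_0$ be the value of $f_X\Pi f$ at $(t_0,x_0)$. We claim that the expression in (3) or (4) equals
$$
\varphi_0h^{-p}\int_{\mathcal K'}(e_j-\tilde e_j)\,dx+o(\bar e+h^s).\tag{A.4}
$$

All the surfaces lie in a shrinking neighbourhood of $(t_0,x_0)$. By continuity,
$$
f_X\int_{P_0}^{P_j}\Pi f\,dt=f_X\int_{q_0}^{q_j}\Pi f\,dt+\varphi_0(e_j-e_0)+o(\bar e).
$$
In case (3), [A5] gives
$$
\int_{q_0}^{q_j}\Pi f\,dt=j\delta\,\Pi(q_0(x),x)+O(b^{1+\beta}),
$$
and $b^{1+\beta}=o(h^s)$ because $\lambda\le\kappa$. The term linear in $j$ cancels in (3).

In case (4), let $\Upsilon(v)$ be $P(Y>t|X=x)$ at the point $t$ where the cumulative hazard exceeds that at $q_0(x)$ by $v$. By [A6], $\int_{q_0}^{q_j}\Pi f\,dt=\int_0^{j\delta}\Upsilon(v)\,dv$. The function $\Upsilon$ is Lipschitz, so this integral differs from $\delta\sum_{l<j}P\{Y>P_l(x)|X=x\}$ by $O\{b(\bar e+h^s)\}$. This proves (A.4).

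For (a), take $\delta=K_1h^s$ and round the coefficients of each $q_j^*$ into $\mathcal N$. Then $\bar e\lesssim h^s$, with a constant not depending on $K_1$. Choosing $K_1$ and then $K_2$ large gives the spacing condition. By (A.4), a large $K_3$ gives (3) or (4).

For (b), note that a polynomial of degree at most $k$ is determined by its integrals over the cubes $\mathcal K'$. In one variable, zero integrals force $k+1$ roots, and the general case follows by tensor products. Also $e_j-\tilde e_j$ is within $O(h^s)$ of such a polynomial. Equivalence of norms and (A.4) give
$$
\|e_j-\tilde e_j\|_{\mathcal K}\lesssim h^s+o(\bar e).
$$
Hence $\bar e\lesssim(1+\Lambda)h^s$. In case (4), the display with $j=J$ also compares $e_J$ with $e_0$. In both cases, therefore,
$$
\|P_j-q_j^*-R_{j/J}\|_{\mathcal K}\lesssim h^s\{1+o(\Lambda)\}.
$$
Markov's inequality bounds the gradient of this polynomial by $O[a\{1+o(\Lambda)\}]$. Moreover $\|\nabla q_j-\nabla q_j^*\|\lesssim a$, and by (A.2),
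$$
\|V(P_j(x)+y,x)-\nabla q_j(x)\|\lesssim a(1+\Lambda)^{1-1/s}.
$$
These three bounds give (A.3).

For (c), in case (3) take $u_J=F(P_J(x_0)|x_0)$, so that $R_1(x_0)=0$. In case (4), use $e_0(x_0)=0$ and the comparison of $e_J$ with $e_0$. ∎

*Separation of energies.* Let $\mathcal E$ be the average of $\bar A(P_j+y,B)^2$ over $\nu=(B,j,y)$.

The retained ladder with the same ends as the ladder in Lemma 3(a) has $\Lambda\lesssim1$. By (A.3) its misalignment is $O(a)$. Since $h^s/w\to\infty$, Lemmas 2(a) and 1(c) give
$$
\mathcal E\ge c_0-O(\eta)-o(1).\tag{A.5}
$$

Now take any ladder, with the reference surfaces of Lemma 3(c), and suppose that $\Lambda$ is large. As $R_0(x_0)=0$ and $R_1(x_0)$ is small relative to $\Lambda h^s$, one of $R_0,R_1$ has oscillation at least $\Lambda h^s/2$. So for some $i$, the polynomial $(\alpha,x)\mapsto\partial_iR_\alpha(x)$ has supremum norm at least $\Lambda a/(2p)$ on $[0,1]\times\mathcal K$.

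We use the Remez inequality of Brudnyi and Ganzburg (1973): if $R\ne0$ has degree at most $k$ on a cube, then $\{|R|\le\varsigma\sup|R|\}$ has relative volume $O(\varsigma^{1/k})$. Our polynomial varies by only $O\{\Lambda a(J^{-1}+\zeta)\}$ on each set $[j/J,(j+1)/J]\times B$. Hence, outside a fraction $O(\varsigma^{1/k})$ of the pairs $(j,B)$, (A.3) shows that Lemma 2(b) applies with
$$
|\sigma|\ge\varsigma\Lambda a,\qquad \varepsilon\lesssim\varsigma^{-1}\{\Lambda^{-1/s}+o(1)\}.
$$
For fixed $\varsigma$ and large $\Lambda$ it follows that
$$
\mathcal E\lesssim\varsigma^{1/k}+\eta^2+\varsigma^{-2}\Lambda^{-2/s}+(\eta\varsigma\Lambda)^{-2(1-\gamma)}+o(1).\tag{A.6}
$$
Choose $\eta$, then $\varsigma$, then $\Lambda_0$. For large $n$, the ladder in (A.5) then has $\mathcal E\ge3c_0/4$, while every ladder with $\Lambda\ge\Lambda_0$ has $\mathcal E\le c_0/4$.

*Stochastic error.* Condition on the first half of the sample. Constants may now depend on $\eta$. Put $\mu_0=f_X(x_0)\Pi(t_0,x_0)\ge M^{-2}$, and write $Z_\nu=Z(P_j+y,B)$.

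Replacing $\Pi(t,x)$ by its value on the surface $P_j+y$ changes $EZ_\nu$ by $O(w^{\beta-\gamma})$. Since $\beta>\gamma$,
$$
EZ_\nu=\mu_0\bar A(P_j+y,B)+o(1).
$$
So the average from one pair of blocks has mean $\mu_0^2\mathcal E+o(1)$.

The variable $Z_\nu$ uses the tube $\{x\in B,\ |t-P_j(x)-y|\le w\}$. With $\rho=n_2\ell^pw^{1+2\gamma}$, the covariance $c_{\nu\nu'}$ of $Z_\nu$ and $Z_{\nu'}$ satisfies
$$
|c_{\nu\nu'}|\lesssim n_2^{-1}+\rho^{-1}I(\text{the tubes meet}).
$$
Tubes can meet only if $B=B'$ and $|j-j'|\le3$. In that case $P_j-P_{j'}$ varies by $O(a\ell)=O(w)$ on $B$, by Markov's inequality, so $y'$ is confined to an interval of length $O(w)$. Two independently chosen tubes therefore meet with probability $O(1/N)$, where
$$
N=bh^p/(w\ell^p)\to\infty .
$$

The products from two independent blocks have covariance $c_{\nu\nu'}^2+2c_{\nu\nu'}EZ_\nu EZ_{\nu'}$. The variance of their average is thus
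$$
O\{n_2^{-1}+N^{-1}+(N\rho^2)^{-1}\}.
$$
By (2), $N\rho^2=n_2^2bh^{2p+s+3s\vartheta}\gtrsim\log n$, so this variance tends to zero.

By Chebyshev's inequality, one average misses $\mu_0^2\mathcal E$ by more than $\mu_0^2c_0/8$ with probability at most some $\epsilon_n\to0$. The median does so with probability at most $2^L\epsilon_n^{L/2}$, which is smaller than any power of $1/n$. A union bound covers all retained ladders and grid points.

The chosen ladder therefore has $\Lambda<\Lambda_0$, and
$$
\|\hat V(t_0,x_0)-V(t_0,x_0)\|=\|\nabla R_0(x_0)\|\lesssim a .
$$
By (A.2), this extends from the grid to $\Omega'$. ∎

## A.3 Proof of Theorem 3

We need a standard property of lacunary series.

**Lemma 4.** *Let $g(v)=\sum_{j\ge0}a_j2^{-j\gamma}\cos(2\pi2^jv+\phi_j)$ with $|a_j|\le1$. Then $\operatorname{osc}_Ig\lesssim|I|^\gamma$. If every $2^{p+1}$ consecutive indices include one with $|a_j|\ge2^{-p-1}$, then also $\operatorname{osc}_Ig\gtrsim|I|^\gamma$ for $|I|\le1$.*

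*Proof.* For the upper bound, split the sum at $2^{-j}\approx|I|$. For the lower bound, take a Schwartz function $\omega$ whose Fourier transform is supported in $(1/2,2)$ and equals one at $1$. Then
$$
\Big|\int\{g(v+2^{-j}z)-g(v)\}\omega(z)\,dz\Big|=|a_j|2^{-j\gamma}/2 .
$$
By the upper bound, the range $|z|>r$ contributes $O(2^{-j\gamma}/r)$. Fix $r$ large. Take $v$ to be the centre of $I$, and choose $j$ with $|a_j|\ge2^{-p-1}$, $2r2^{-j}\le|I|$ and $2^{-j}\gtrsim|I|$. ∎

For a small constant $c_1$, redefine
$$
h=(c_1/n)^{1/(p+s+s\varrho)},\qquad b=h^{s(1-\lambda)},
$$
and define $a,\zeta,\ell,w$ from this $h$ as before. There are three cases:

- (I) $\vartheta<\kappa$;
- (II) $\mathcal M=\mathcal M_\beta$ and $\vartheta\ge\kappa$;
- (III) $\mathcal M=\mathcal M_{\rm ind}$ and $\vartheta\ge1$, so that $b=1$.

*The models.* Let $X$ and $U$ be independent and uniform on $\mathcal D$ and $[0,1]$. Under hypothesis $\iota\in\{0,1\}$, the quantile function on the band will be
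$$
Q_u(x)=H\{\Psi_\iota(\Gamma(u,x),x)\}.\tag{A.7}
$$
The map $H$ supplies roughness at scales above $w$, and $\Gamma$ supplies it below $w$. The map $\Psi_\iota$ tilts the surfaces.

Put $W_j(v)=(2\pi)^{-1}2^{-j(1+\gamma)}\sin(2\pi2^jv)$ for $j\ge0$, and
$$
H(v)=v+\epsilon_0\sum_{2^j\le1/w}W_j(v),
$$
with $\epsilon_0>0$ so small that $1/2\le H'\le3/2$. Then $H$ fixes $0$, $1/2$ and $1$, and $|H^{(m)}|\lesssim w^{1+\gamma-m}$ for $m\ge2$.

Take a smooth $\phi$ supported in $[-1,1]^p$, with $\phi(0)=0$ and $\nabla\phi(0)=(1,0,\dots,0)^\top$. Set
$$
\Psi_\iota(v,x)=v+\iota h^s\chi_n(v)\,\phi\{(x-x_*)/h\}.
$$
In cases (I) and (II), $\chi_n(v)=\chi\{(v-1/2)/b\}$, where $\chi$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$. In case (III), $\chi_n(v)=1-v$.

Let $\theta_i=\theta(\cdot-i)$, $i\in\mathbb Z^{p+1}$, be a smooth nonnegative partition of unity, with $\theta$ supported in $(-1,1)^{p+1}$. Match the parity classes of $i$ with the residue classes of $j$ modulo $2^{p+1}$. Let $W^{(i)}$ be the sum of the $W_j$ in the class matched with $i$. Given phases $\xi_i$, define $v=\Gamma(u,x)$ implicitly by
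$$
v=u+w^{1+\gamma}\sum_i\theta_i(v/w,x/\ell)\,W^{(i)}(u/w+\xi_i).\tag{A.8}
$$
The sum is restricted to those $i$ whose first coordinate lies in $w^{-1}[\tau^*/2,1-\tau^*/2]$. For large $n$, the right side is a contraction in $v$, and $\Gamma(\cdot,x)$ is an increasing bijection of $[0,1]$.

*Conditions [A3] and [A4].* Differentiating (A.8) gives
$$
\partial_u\Gamma=\frac{1+w^\gamma\sum_i\theta_iW^{(i)\prime}}{1-w^\gamma\sum_i(\partial_1\theta_i)W^{(i)}}=1+O(w^\gamma).
$$
On an interval $I$ of levels in the band, freezing the $\theta_i$ and the denominator costs $O(w^{\gamma-1}|I|)$. At any point, at most one $\theta_i$ from each parity class is nonzero, and one of them is at least $2^{-p-1}$. By Lemma 4, $\operatorname{osc}_I\partial_u\Gamma\lesssim\min(|I|,w)^\gamma$, and $\operatorname{osc}_I\partial_u\Gamma\gtrsim|I|^\gamma$ when $|I|/w$ is below a small constant.

Lemma 4 and the bound on $H''$ also give
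$$
\operatorname{osc}_IH'\lesssim\min(|I|^\gamma,w^{\gamma-1}|I|),\tag{A.9}
$$
and $\operatorname{osc}_IH'\gtrsim|I|^\gamma$ when $|I|/w$ is above a large constant. Finally, the $\gamma$-Hölder seminorm of $\partial_v\Psi_\iota$ is $O(h^s/b^{1+\gamma})$. This tends to zero because $\lambda>\gamma/(1+\gamma)$.

Now $\log\partial_uQ_u$ is the sum of the logarithms of these three derivatives, which gives [A3]. The term from $\Gamma$ dominates the oscillation on intervals much shorter than $w$. The term from $H$ dominates on intervals much longer than $w$. Intermediate lengths are covered by passing to a subinterval. This gives [A4].

*Condition [A2].* Fix $u$. The values $W^{(i)}(u/w+\xi_i)$ are then bounded constants, and implicit differentiation gives $|D^{\mathbf r}(\Gamma-u)|\lesssim\ell^{s-|\mathbf r|}$ for $|\mathbf r|\le k+1$. Put $g(x)=\Psi_\iota(\Gamma(u,x),x)$. Since $\ell^s\le h^s\le b$, we can write
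$$
g=u+g_1+g_2,\qquad g_1=\iota h^s\chi_n(u)\phi\{(x-x_*)/h\},
$$
with $|D^{\mathbf r}g_1|\lesssim h^{s-|\mathbf r|}$ and $|D^{\mathbf r}g_2|\lesssim\ell^{s-|\mathbf r|}$. Thus $g$ has bounded $\mathcal C^s$ norm, and
$$
|D^{\mathbf r}g|\lesssim h^{s-|\mathbf r|}\le w\ell^{-|\mathbf r|},\qquad1\le|\mathbf r|\le k .
$$

By the chain rule, $D^{\mathbf r}(H\circ g)$ is $H'(g)D^{\mathbf r}g$ plus terms $H^{(m)}(g)\prod_{l=1}^mD^{\mathbf r_l}g$ with $m\ge2$. For $|\mathbf r|\le k+1$, each of the latter is $O(w^{1+\gamma}\ell^{-|\mathbf r|})=O(\ell^{s-|\mathbf r|})$. Their sum at order $k$ is therefore $(s-k)$-Hölder with a bounded constant.

For the first term, let $\Delta=\|x-x'\|$ and $\gamma'=\min(1,s-1)\ge\max(\gamma,s-k)$. Since $|g(x)-g(x')|\lesssim w\Delta/\ell$, (A.9) and (2) give
$$
|H'(g(x))-H'(g(x'))|\lesssim\min\{1,w^\gamma(\Delta/\ell)^{\gamma'}\}\le\min\{1,(\Delta/h)^{\gamma'}\}\le(\Delta/h)^{s-k}.
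$$
Together with $|D^{\mathbf r}g|\lesssim h^{s-k}$ at order $k$, this proves [A2].

*Separation.* The surface through $z_*$ has $\Gamma(u,x_*)=1/2$, so $u=1/2+o(1)$ and $z_*\in\Omega'$. Since $\nabla_x\Gamma=O(\ell^{s-1})=o(a)$, the first coordinate of $V(z_*)$ is $o(a)$ when $\iota=0$ and at least $a/5$ when $\iota=1$. This holds for all phases.

*Mixing over phases.* Let $\mathcal B=\{|v-1/2|\le b,\ \|x-x_*\|_\infty\le h\}$. Draw $\xi_i$ independently and uniformly on $[0,1]$ whenever the support of $\theta_i(v/w,x/\ell)$ meets $\mathcal B$. Set the other phases to zero. Let $g_\xi=1+O(w^\gamma)$ be the density of $(\Gamma(U,X),X)$, and let $\bar g=Eg_\xi$.

We claim that $\bar g=1$ on $\mathcal B\cap([0,1]\times\mathcal D)$. By (A.8), $\Gamma(u,x)\le v$ holds exactly when
$$
u\le v-w^{1+\gamma}\sum_i\theta_i(v/w,x/\ell)W^{(i)}(u/w+\xi_i).
$$
For $(v,x)$ in this set, the right side lies in $[0,1]$, its law does not depend on $u$, and its mean is $v$. Integrating over $u$ gives $P\{\Gamma(U,x)\le v\}=v$, which proves the claim.

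For an independent copy $\xi'$ of the phases,
$$
1+\chi^2(Eg_\xi^{\otimes n},\bar g^{\otimes n})\le E\exp\Big\{n\int\frac{(g_\xi-\bar g)(g_{\xi'}-\bar g)}{\bar g}\Big\}.
$$
Split the integral over the lattice cells of size $w\times\ell\times\dots\times\ell$. With $N=bh^p/(w\ell^p)$, only $O(N)$ pieces are nonzero. Each has mean zero and size $O(\ell^pw^{1+2\gamma})$. By (A.8), a piece depends only on the phases at the vertices of its cell, so pieces in one parity class are independent. Hölder's inequality across classes and Hoeffding's lemma within them bound the right side by
$$
\exp\{O(Nn^2\ell^{2p}w^{2+4\gamma})\}=\exp\{O(n^2bh^{2p+s+3s\vartheta})\}=\exp\{O(c_1^2)\}.
$$

In each case below, the data are generated from the pairs $(v_i,X_i)=(\Gamma(U_i,X_i),X_i)$ by a mechanism that does not involve $\xi$. At a cost of $O(c_1)$ in total variation, we may therefore assume that these pairs are independent with density $\bar g$.

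*Case (I).* Let $T=H\{\Psi_\iota(v,X)\}$, with no censoring. The map $\Psi_1$ is the identity outside $\mathcal B$ and preserves $\mathcal B$, where $\bar g=1$. The $\chi^2$ distance between the hypotheses for one observation is thus
$$
O\{bh^p(h^s/b)^2\}=O(h^{p+s+s\vartheta})=O(c_1/n).
$$

*Case (II).* Define $T$ in the same way. Leave it uncensored with probability $\Pi=\tfrac12\partial_v\Psi_\iota(v,X)$, and otherwise censor it at a time uniform on $[-2,-1]$.

Here $h^s/b=b^\beta$. So $\Pi-1/2=O(b^\beta)$, with derivative $O(b^{\beta-1})$ in $t$ and gradient $O(b^\beta/h)$ in $x$. Since $b^\beta\le h^\gamma$, [A5] holds. Under $\bar g$, the factor $\Pi$ cancels the Jacobian of $\Psi_\iota$. The two hypotheses then give the same uncensored subdensity, and hence the same observable law.

*Case (III).* Put $e(x)=\iota h^s\phi\{(x-x_*)/h\}$ and $v'=\Psi_\iota(v,X)$, so that $1-v'=(1-v)(1-e)$. Take disjoint intervals $I_1<I_2<I_3<I_4$ on the negative half-line. Each $x$ will have a *state* $(i,j)\in\{1,3\}\times\{2,4\}$.

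If $v'>\tau^*/4$, let $T=H(v')$. Otherwise draw $T$ uniformly from $I_i$, which happens with conditional probability
$$
\alpha=1-(1-\tau^*/4)/(1-e).
$$
Independently given $X$, draw $C$ uniformly from $I_j$ with probability $\alpha'=(1+e)/2$, and otherwise uniformly from $[2,3]$.

For any measurable assignment of states, [A6] holds. On the band, (A.7) holds and $\Pi=(1-e)/2$. So the model belongs to $\mathcal M_{\rm ind}$. Under $\bar g$, the factor $1-e$ again cancels the Jacobian, and the observable law on $\{Y>0\}$ does not depend on $\iota$.

Suppose for a moment that each observation draws its own state, with probabilities $p_{ij}(x)$. The conditional probabilities that $Y$ falls in $I_1$, $I_2$ and $I_3$ are
$$
\alpha(p_{12}+p_{14}),\qquad \alpha'\{(1-\alpha)p_{12}+p_{32}\},\qquad \alpha\{(1-\alpha')p_{32}+p_{34}\}.
$$
Take $p_{ij}=1/4$ under $\iota=0$. Under $\iota=1$, require the same three values together with $\sum p_{ij}=1$. This linear system is nonsingular: it determines $p_{12}+p_{14}$, then $p_{32}$, then $p_{12}$. Its solution is $p_{ij}=1/4+O(h^s)$, a probability vector. The observable laws under $\bar g$ now coincide.

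To make the state a function of $x$, divide $\mathcal D$ into cubes of volume at most $n^{-3}$ and give each an independent uniform label. Determine the state at $x$ by comparing the label of its cube with the cumulative sums of the $p_{ij}(x)$. With probability at least $1-1/n$, no two $X_i$ share a cube. The resulting mixture over $\mathcal M_{\rm ind}$ is therefore within $1/n$ in total variation of the experiment just described.

In all three cases, a small $c_1$ makes the total variation distance between the two mixtures at most $1/2$. An estimator with error below $a/12$ distinguishes them. Le Cam's testing bound shows that its error is at least $a/12$ with probability at least $1/4$ under some model. ∎

## A.4 Remaining proofs

*Proof of Theorem 1.* For (i), let $H_\infty(u)=u+\epsilon_0\sum_{j\ge0}W_j(u)$ and $\epsilon=\tau^*/4$. With $X$ and $U$ as above, set
$$
T=H_\infty(U)+\iota\epsilon X^{(1)},\qquad\iota\in\{0,1\},
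$$
where $X^{(1)}$ is the first coordinate of $X$. By Lemma 4, both models satisfy [A1]–[A4].

Leave $T$ uncensored with probability $\Pi=I(\epsilon\le t\le1)/\{2f(t|x)\}$, and otherwise censor it uniformly on $[-2,-1]$. Both bands lie within $\epsilon\le t\le1$. There $\Pi\in[1/4,3/4]$ and $\Pi$ is jointly $\gamma$-Hölder, so [A5] holds for $\beta\le\gamma$. In both models the uncensored subdensity is $I(\epsilon\le t\le1)/2$, so the observable laws agree. Yet the first coordinate of $V(1/2,0)$ is $\iota\epsilon$.

For (ii), replace $H_\infty$ by the identity. Then $\Pi=1/2$ on the band.

For (iii), use the construction of case (III) with $H$ and $\Gamma(\cdot,x)$ equal to the identity and $h$ a small fixed constant. All conditions except [A4] hold. The two mixtures are within $2/n$ in total variation, while their values of $V(z_*)$ differ by a constant. ∎

*Proof of Corollary 2.* On the event of Theorem 2, $\hat\Sigma_{\mathcal R}-\Sigma_{\mathcal R}=O(a)$. Part (i) follows from the Davis–Kahan inequality.

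For (ii), move from $x_0$ to $x$ along a segment, in steps $x_{l+1}-x_l$ of length at most $h^s$, and set
$$
t_{l+1}=t_l+\hat V(t_l,x_l)^\top(x_{l+1}-x_l).
$$
While the path remains in $\Omega'$, the identity $\nabla_xF=-fV$ and (A.2) show that each step changes $F(t_l|x_l)$ by $O(a\|x_{l+1}-x_l\|)$. The total change is $O(a)$, so for large $n$ the path never leaves $\Omega'$. By [A3], its endpoint is within $O(a)$ of $Q_\tau(x)$. ∎
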